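# A Critical Number of Clusters for DC-ADMM in Penalized Regression-based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The DC-ADMM algorithm of Wu et al. (2016) clusters data by solving a sequence of convex problems with the alternating direction method of multipliers (ADMM). Its inner loop updates the centroids one at a time, so the usual two-block theory does not cover it. We ask for which data this loop converges, and find that the answer depends on the number of clusters. For a large random sample from at most 66 well-separated clusters, with any mixing weights, it converges to the oracle estimator once the grouping penalty exceeds a constant. For 67 or more equally weighted clusters, the oracle estimator is unstable, and for almost every ADMM penalty parameter the clusters never stay fused. The threshold depends neither on that parameter nor on the dimension, and it disappears if the observations are sorted by cluster. It follows from a characteristic equation that holds for every compactly supported distribution. We also give integer data on the line for which the centroids fail to converge under the published starting values and ADMM penalty parameter.

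**Keywords:** Fredholm determinant, Gauss–Seidel iteration, Multi-block ADMM, Phase transition, Truncated $L_1$-penalty.

## 1. Introduction

One way to cluster observations $x_1,\dots,x_n\in\mathbb R^p$ is to give each its own centroid $\mu_i$ and penalize differences between centroids (Lindsten et al., 2011; Hocking et al., 2011). To avoid shrinking distant clusters towards each other, the PRclust method of Pan et al. (2013) truncates the penalty and solves

$$
\min_\mu\ \frac12\sum_{i=1}^n\|x_i-\mu_i\|_2^2+\lambda\sum_{i<j}\min(\|\mu_i-\mu_j\|_2,\tau).
$$

Wu et al. (2016) proposed DC-ADMM for this problem. An outer difference of convex (DC) loop produces convex subproblems, and an inner ADMM loop with penalty parameter $\rho=0.4$ solves each of them. Their termination theorem takes the convergence of the inner loop from two-block ADMM theory (Boyd et al., 2011). However, their updating formula does not minimize over $\mu$ jointly. It visits $\mu_1,\dots,\mu_n$ once each, which makes it an ADMM with $n+1$ blocks.

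Such iterations can fail. Chen et al. (2016) constructed divergent three-block examples, and Xu and Wang (2026) constructed periodic ones in which the last constraint matrix is the identity, as it is in DC-ADMM. Those examples use specially designed matrices or objectives, and they do not decide what happens in clustering. The convergence theorems of Han and Yuan (2012), Lin et al. (2015) and Tao and Yuan (2018) do not decide it either. They require a strongly convex last block, which DC-ADMM lacks, and their parameter ranges would force $\rho=O(n^{-2})$. Sun et al. (2020) obtained convergence in expectation for linear systems by drawing a new block order at every iteration, whereas DC-ADMM keeps the order of the data.

In this paper, we determine how the stability of the inner loop depends on the distribution being clustered, for any fixed $\rho$. The answer is a scalar characteristic equation. It yields a sharp threshold $\kappa^*\approx66.26$ for an effective number of clusters: every distribution below it is stable, and equally weighted clusters above it are unstable. To our knowledge, neither convergence at a fixed $\rho$ nor failure has been proved for this algorithm before. On both sides of the threshold, we draw conclusions about the nonlinear iteration from its published starting values.

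Section 2 relates the inner loop to a quadratic matrix polynomial. Section 3 gives the characteristic equation, the threshold and two examples. Section 4 discusses a repair and the limits of the results. The proofs are in the appendices.

## 2. The Algorithm

We first write the inner loop in matrix form, and then show what its linear stability implies for the actual iterates.

### 2.1 The Inner Loop of DC-ADMM

Each DC step specifies a graph $G$ on $\{1,\dots,n\}$, with edge set $E$, and the convex problem

$$
\min_\mu\ \frac12\sum_i\|x_i-\mu_i\|_2^2+\lambda\sum_{(i,j)\in E}\|\mu_i-\mu_j\|_2. \tag{1}
$$

The edges are the pairs whose current centroids are less than $\tau$ apart. In the first step, $E=\{(i,j):i<j,\ \|x_i-x_j\|_2<\tau\}$.

The inner loop keeps a difference $\theta_{ij}$ and a scaled multiplier $y_{ij}$ for every pair $i<j$. Our $y$ is the $-u$ of Wu et al. (2016). Starting from $\mu_i^0=x_i$, $\theta^0_{ij}=x_i-x_j$ and $y^0_{ij}=0$, it computes

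$$
\mu_i^{k+1}=\frac{x_i+\rho\sum_{j>i}(\mu_j^k+\theta_{ij}^k-y_{ij}^k)+\rho\sum_{j<i}(\mu_j^{k+1}-\theta_{ji}^k+y_{ji}^k)}{1+\rho(n-1)}. \tag{2}
$$

Let $g=y_{ij}^k+\mu_i^{k+1}-\mu_j^{k+1}$. The loop then sets $\theta_{ij}^{k+1}=(1-\lambda/(\rho\|g\|_2))_+\,g$ if $(i,j)\in E$, and $\theta_{ij}^{k+1}=g$ otherwise. In both cases $y_{ij}^{k+1}=g-\theta_{ij}^{k+1}$.

Outside $E$ we always have $y^k_{ij}=0$ and $\theta^k_{ij}=\mu^k_i-\mu^k_j$, so from now on $\theta$ and $y$ have rows indexed by $E$ only. Regard $x$ and $\mu$ as $n\times p$ matrices, and let a prime denote the transpose. Let $D$ be the incidence matrix of $G$ and $L=D'D$ its Laplacian. Let $N$ have ones strictly below the diagonal and zeros elsewhere, and put $M=(n-1)I-N$. The Laplacian of the complete graph is $M-N'$, so the loop becomes

$$
\begin{aligned}
(I+\rho M)\mu^{k+1}&=x+\rho(M-L)\mu^k+\rho D'(\theta^k-y^k),\\
y^{k+1}&=\operatorname{Proj}(y^k+D\mu^{k+1}),\\
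\theta^{k+1}&=y^k+D\mu^{k+1}-y^{k+1},
\end{aligned} \tag{3}
$$

where Proj projects each row onto the ball of radius $\lambda/\rho$.

### 2.2 Stability

Let $L^+$ be the pseudoinverse of $L$, and define

$$
P=LL^+,\qquad \bar x=(I-P)x,\qquad y^*=\rho^{-1}DL^+x.
$$

Thus $\bar x$ replaces each observation by the mean of its connected component. If $\lambda\ge\rho\max_e\|y_e^*\|_2$, then $(\bar x,0,y^*)$ is a Karush–Kuhn–Tucker (KKT) point, and $\bar x$ is the unique solution of (1).

We say that a run of (3) *settles* if $\theta^k=0$ for all large $k$, that is, if all penalized pairs eventually stay fused. Any run whose multipliers converge to interior points of their balls settles.

While $\theta^k=0$, the iteration is affine. Lemma 1 in Appendix A shows that its eigenvalues are $t/(t-1)$, where $t$ ranges over the roots of $\det T(t)$ and

$$
T(t)=tI+\rho M+\rho(t^2-1)L. \tag{4}
$$

Accordingly, we call $(G,\rho)$ *stable* if all roots have $\operatorname{Re}t<1/2$, and *unstable* if some root has $\operatorname{Re}t>1/2$.

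**Theorem 1** *Fix $G$ and $\rho>0$.*

*(A) If $(G,\rho)$ is stable, then for every $x$ and all sufficiently large $\lambda$, we have $\theta^k=0$ for all $k\ge1$, and $(\mu^k,y^k)\to(\bar x,y^*)$ geometrically.*

*(B) If $(G,\rho)$ is unstable, then for Lebesgue almost every $x$, $\sup_k\|\mu^k-\bar x\|\to\infty$ as $\lambda\to\infty$.*

*(C) If $(G,\rho)$ is unstable and $\rho$ is transcendental, then for each $\lambda>0$ and almost every $x$, the run does not settle.*

Part (C) excludes only countably many values of $\rho$. It does not follow from linearization alone. The map (3) is not invertible, so thresholding could in principle send an open set of data exactly onto the stable subspace. We rule this out by an algebraic argument.

### 2.3 Sorted Observations

The matrix $M$ records the order of the observations, and this order matters.

**Proposition 1** *If $G$ is a disjoint union of cliques, each on a set of consecutive indices, then $(G,\rho)$ is stable for every $\rho>0$.*

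A simulation that generates well-separated clusters one after another therefore cannot exhibit the instability described next.

## 3. Theory

In a random sample the clusters are interleaved. We now find when $(G,\rho)$ is stable in that case. "With high probability" means with probability tending to one as $n\to\infty$.

### 3.1 A Characteristic Equation for Random Samples

**Assumption (A0):** The observations are independent copies of a bounded random vector $X\in\mathbb R^p$. The parameters $\tau,\rho>0$ are fixed, and $G$ is the graph of the first DC step.

Let $\delta(\xi)=\Pr(\|X-\xi\|_2<\tau)$ be the mass of the neighborhood of $\xi$. Define

$$
F(t)=\mathbb E\,\frac1{1+(t^2-1)\delta(X)},\qquad
\Phi(r)=\int_0^1se^{rs}\,ds=\frac{1-(1-r)e^r}{r^2}.
$$

The function $F$ describes the data, and $\Phi$ describes the sweep (2).

**Theorem 2** *Suppose that (A0) holds.*

*(A) (Convergence) Suppose that $\Phi(F(t))\neq0$ whenever $\operatorname{Re}t\ge1/2$. Then there is a constant $C$, depending only on the law of $X$ and on $\tau$, such that with high probability $(G,\rho)$ is stable and the conclusion of Theorem 1(A) holds for all $\lambda\ge C\rho$.*

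*(B) (Instability) If $\Phi(F(t))=0$ for some $t$ with $\operatorname{Re}t>1/2$, then $(G,\rho)$ is unstable with high probability.*

No separation or convexity of the clusters is assumed, and the bound on $\lambda$ does not grow with $n$.

### 3.2 The Critical Number of Clusters

The zeros of $\Phi$ are the nonreal values of $1+W(-1/e)$, where $W$ is the multivalued Lambert function (Corless et al., 1996). A related finite equation describes Gauss–Seidel iterations for matrices with constant off-diagonal entries (Sun and Ye, 2021). The zero in the lower half-plane nearest the real axis is $r_1\approx-2.08884-7.46149\,\mathrm i$. Write $1/r_1-1=-\gamma_1+\mathrm i\sigma_1$, and set

$$
\kappa^*=\frac{\gamma_1+\sqrt{\gamma_1^2-3\sigma_1^2}}{2\sigma_1^2}\approx66.26 .
$$

Appendix B verifies that $66<\kappa^*<67$.

Define the *effective number of clusters* by

$$
\kappa=\mathbb E\,[1/\delta(X)].
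$$

If the support of $X$ is partitioned into $K$ Borel sets of diameter less than $\tau$, then $\delta(\xi)$ is at least the mass of the set containing $\xi$. Hence $\kappa\le K$.

**Theorem 3** *Suppose that (A0) holds.*

*(A) If $\kappa<\kappa^*$, then Theorem 2(A) applies.*

*(B) If $\kappa>\kappa^*$ and $\delta(X)$ is almost surely constant, then Theorem 2(B) applies.*

*(C) If $\log\delta(X)$ has a density bounded by $2$, then Theorem 2(A) applies, whatever the value of $\kappa$.*

Thus equal neighborhood masses are the least favorable case, and sufficiently dispersed masses are always stable. Part (B) also covers non-convex clusters. For example, the uniform distribution on a circle is unstable when each $\tau$-neighborhood has mass below $1/\kappa^*$, or about 1.5%.

### 3.3 Example: Separated Mixtures

**Assumption (A1):** The law of $X$ is a mixture of $K$ distributions with densities. Their supports have diameter less than $\tau$, and the convex hulls of different supports are at distance at least $\tau$.

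Sufficiently separated truncated Gaussian clusters satisfy (A1). Under (A1), $G$ is the union of the cliques formed by the true clusters, so $\bar x$ is the oracle estimator. In a cluster of size $m$ we have $\rho y^*_{ij}=(x_i-x_j)/m$. Hence $\bar x$ solves (1) with high probability for any fixed $\lambda>0$. The centroids $\bar x$ generate the same graph $G$, so the outer loop makes no further change. Finally, $\kappa=K$, and equal weights give $\delta(X)=1/K$. Theorems 1 to 3 therefore give the following.

**Corollary 1** *Suppose that (A0) and (A1) hold.*

*(A) Let $K\le66$, with arbitrary mixing weights. With high probability, for all $\lambda\ge C\rho$, the inner loop converges geometrically and DC-ADMM returns the oracle estimator.*

*(B) Let $K\ge67$, with equal weights. With high probability, $(G,\rho)$ is unstable and $\sup_k\|\mu^k-\bar x\|\to\infty$ as $\lambda\to\infty$. If $\rho$ is transcendental, then for each fixed $\lambda>0$, with high probability, some pair within a true cluster has $\theta^k_{ij}\ne0$ for infinitely many $k$.*

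The mechanism is easy to describe. With $K$ equal clusters and a joint update of $\mu$, the within-cluster roots would satisfy $t^2=1-K$ in the limit. They would lie on the imaginary axis, at distance $1/2$ from the stability boundary. The sweep creates a root with $t^2=1-K(\gamma_1-\mathrm i\sigma_1)$, turned away from that axis by a small angle. Since $|t|$ is of order $\sqrt K$, this root eventually crosses the boundary.

### 3.4 Example: Non-convergence at the Published Penalty Parameter

The value $\rho=0.4$ is not covered by Theorem 1(C). The next example treats it directly and shows that the centroids themselves can fail to converge.

**Proposition 2** *Let $p=1$, $\rho=0.4$ and $\lambda=\tau=2$. Let the data be the $n=2K$ integers $4c$ and $4c+1$, $1\le c\le K$, where $2n+3$ is prime. Consider the orderings in which the first and last observations differ by one. The proportion of these orderings for which the sequence $\mu^k$ in the first inner loop has no limit tends to one as $n\to\infty$.*

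There are infinitely many such $n$, because there are infinitely many primes of the form $4K+3$. Thus the inner convergence on which Theorem 1 of Wu et al. (2016) relies does not hold in general for the update (2).

## 4. Discussion

The instability can be removed at no extra order of cost. Chi and Lange (2015) observed that the joint minimization over $\mu$ has a closed form when all pairs are constrained. In the notation of (2), it is

$$
\mu_i^{k+1}=\frac{x_i+\rho\sum_jx_j+\rho\sum_{j>i}(\theta^k_{ij}-y^k_{ij})-\rho\sum_{j<i}(\theta^k_{ji}-y^k_{ji})}{1+\rho n}.
$$

With this update, the inner loop is a two-block ADMM and the standard theory applies. Our results show that the two updates are not interchangeable.

The growth caused by (2) is slow. The limiting eigenvalue associated with $r_1$ has modulus about $1.00004$ for $K=67$ and $1.0018$ for $K=200$. A run with a loose tolerance may therefore stop, with correct labels, before the growth is visible. Our statements concern the published formulas in exact arithmetic, and we have not tested any software.

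Three points remain open. First, Theorem 2(A) does not cover $\lambda<C\rho$. Second, Corollary 1(B) does not exclude convergence without settling, to a KKT point with some multiplier on the boundary of its ball. We prove outright non-convergence only in Proposition 2, where the multiplier is unique and $K$ grows with $n$. Third, we have not quantified how large $n$ must be.

## Appendix A.

Let $K$ be the number of components of $G$. Put $d^k=\mu^k-\bar x$ and $w^k=\rho D'y^k-Px$. Whenever $\theta^k=\theta^{k+1}=0$, (3) gives

$$
(I+\rho M)d^{k+1}=\rho(M-L)d^k-w^k,\qquad w^{k+1}=w^k+\rho Ld^{k+1}. \tag{5}
$$

Column by column, this defines a linear map $\mathcal A$ on $\mathbb R^n\times\operatorname{range}(L)$.

**Lemma 1.** *(i) The polynomial $\det T$ has degree $2n-K$. The eigenvalues of $\mathcal A$ are $t/(t-1)$ for its roots $t$, with multiplicity.*

*(ii) Suppose that $v'T(t)=0$ with $v\ne0$, and let*

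$$
\ell_k=v'\{\rho(M-L)\mu^k+t(x-\rho D'y^k)\}.
$$

*If $\theta^k=\theta^{k+1}=0$, then $\ell_{k+1}=t\ell_k/(t-1)$.*

*(iii) A run with $\lambda<\infty$ that settles is bounded.*

**Proof of Lemma 1.** In an eigenbasis of $L$, the matrix $T$ has $n-K$ quadratic diagonal entries, $K$ linear ones, and constant off-diagonal entries. This gives the degree. Also, $T(1)=I+\rho M$ is invertible. On all of $\mathbb R^{2n}$, the characteristic polynomial of (5) is proportional to

$$
\det\begin{pmatrix}z(I+\rho M)-\rho(M-L)&I\\-z\rho L&(z-1)I\end{pmatrix}
=(z-1)^{2n}\det T\Big(\frac z{z-1}\Big).
$$

The map is the identity on the quotient by $\mathbb R^n\times\operatorname{range}(L)$. Dividing by $(z-1)^K$ proves (i).

For (ii), put $s=x-\rho D'y^k$. By (3),

$$
\ell_k=v'\{(I+\rho M)\mu^{k+1}+(t-1)s\},\qquad
\ell_{k+1}=v'\{\rho(M-(1+t)L)\mu^{k+1}+ts\}.
$$

Hence $t\ell_k-(t-1)\ell_{k+1}=v'T(t)\mu^{k+1}=0$.

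For (iii), $y^k$ is bounded and eventually $D\mu^k=y^k-y^{k-1}$. Thus $(I+\rho M)\mu^{k+1}-\rho M\mu^k$ is bounded. The triangular matrix $(I+\rho M)^{-1}\rho M$ has spectral radius less than one, so $\mu^k$ is bounded. ∎

**Proof of Theorem 1.** Call the run with $\lambda=\infty$ the *fused run*. It has $\mu^1=x$, $y^1=Dx$, and $\theta^k=0$ for $k\ge1$. A run with finite $\lambda$ agrees with it as long as the rows of its multiplier have norm at most $\lambda/\rho$.

(A) In the fused run, $(d^k,w^k)\to0$ geometrically by Lemma 1. Both $y^k$ and $y^*$ lie in the range of $D$, on which $D'$ is injective. So $y^k\to y^*$ geometrically, and it suffices to take $\lambda\ge\rho\sup_{k,e}\|y_e^k\|_2$.

(B) Take a root with $\operatorname{Re}t>1/2$ and $v\neq0$ with $v'T(t)=0$. Since $tI+\rho M$ is invertible, $v'L\ne0$. In the fused run,

$$
\ell_1=-\rho t(t+1)v'Lx,
$$

which is nonzero for almost every $x$. Then $\ell_k$ is unbounded by Lemma 1(ii). By (3), $\ell_k$ is a fixed linear function of $(\mu^k,\mu^{k+1})$, so $\mu^k$ is unbounded. Every finite part of the fused run is reproduced for all large $\lambda$, which proves (B).

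(C) Let $\mathbb F$ be the algebraic closure of $\mathbb Q(\rho,\lambda)$ in $\mathbb C$. The root $t$ above belongs to $\mathbb F$, and we may take $v\in\mathbb F^n$. Since $\mathbb F$ is countable, the entries of almost every $x$ are algebraically independent over $\mathbb F$. Fix such an $x$.

*Step 1: the leading part of the iterates.* Total degree on $\mathbb F(x)$ is the negative of a valuation, so it extends to the algebraic closure of $\mathbb F(x)$ in $\mathbb C$ (Lang, 2002, Chapter XII). The extension satisfies $\deg(ab)=\deg a+\deg b$ and $\deg(a+b)\le\max(\deg a,\deg b)$. All iterates have entries in this field. Write $U\simeq U_0$ if every entry of $U-U_0$ has degree at most zero.

Let $\mathcal R$ be the ring of numbers $f(\rho)/g(\rho)$, where $f,g$ are polynomials over $\mathbb Q$ and $g(0)\ne0$. Because $\rho$ is transcendental, evaluation at $\rho=0$ is well defined on $\mathcal R$. We claim that

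$$
\mu^k\simeq A_kx,\qquad y^k\simeq B_kx,\qquad\theta^k\simeq C_kx
$$

for matrices over $\mathcal R$ with the following property: at $\rho=0$, $A_k=I$ and each row of $B_k$ is a nonnegative multiple of the corresponding row of $D$.

This holds for $k=0$. Given it for $k$, take

$$
A_{k+1}=(I+\rho M)^{-1}\{I+\rho(M-L)A_k+\rho D'(C_k-B_k)\}.
$$

A row $g$ of $y^k+D\mu^{k+1}$ then satisfies $g\simeq a'x$, where $a'$ at $\rho=0$ is a positive multiple of a row of $D$. In particular $a\ne0$, so $\|a'x\|_2^2$ is a nonzero quadratic form in $x$. Hence $\deg\|g\|_2=1$ and $g/\|g\|_2\simeq0$. The new row of $y$ is either $g$ or $(\lambda/\rho)g/\|g\|_2$, so the new row of $B$ can be taken to be $a'$ or $0$. Setting $C_{k+1}=B_k+DA_{k+1}-B_{k+1}$ proves the claim.

*Step 2: a consequence of settling.* Suppose that the run settles. By Lemma 1(ii) and (iii), $\ell_k=0$ for some $k$. Its part of degree one gives

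$$
v'\{\rho(M-L)A_k+t(I-\rho D'B_k)\}=0.
$$

So $\omega=t/\rho$ is a root of $\det\{W(I-\rho D'B_k)+(M-L)A_k\}$, a polynomial in $W$ whose leading coefficient equals one at $\rho=0$. Clear denominators, and multiply by the same polynomial with $-\rho$ in place of $\rho$. This gives $H\in\mathbb Q[W,Y]$ such that $H(\omega,\rho^2)=0$ and the leading coefficient of $H$ in $W$ is nonzero at $Y=0$. In particular, the roots of $H(\cdot,Y)$ stay bounded as $Y\to0$.

*Step 3: a contradiction.* Put $q=t^2-1$, so that $\rho^2=(q+1)/\omega^2$. By (4), some irreducible factor $f\in\mathbb Q[W,Q]$ of $\det(WI+M+QL)$ vanishes at $(\omega,q)$. We take $f$ monic in $W$.

Coprime polynomials in $\mathbb Q[W,Q]$ have only algebraic common zeros, and $(\omega,q)$ is not algebraic because $\rho$ is not. Hence $f$ divides the numerator of $H(W,(Q+1)/W^2)$.

Since $L$ is symmetric, every root $W$ of $f(\cdot,Q)$ is within $\|M\|$ of $-lQ$ for some eigenvalue $l$ of $L$. If $l>0$ occurred along a sequence $Q\to\infty$, then $W\to\infty$ and $(Q+1)/W^2\to0$, contrary to Step 2. So the roots of $f(\cdot,Q)$ stay bounded as $Q\to\infty$. Its coefficients are polynomials in $Q$ and must therefore be constant.

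It follows that $f(\omega,0)=0$, so $\det(\omega I+M)=0$ and $\omega=-(n-1)$. This contradicts $\operatorname{Re}t>1/2$. ∎

**Proof of Proposition 1.** The matrix $T(t)/\rho$ is block lower triangular. A clique of size $m$ contributes the diagonal block

$$
dI-\tfrac12\mathbf{11}'-Z+(t^2-1)(mI-\mathbf{11}'),\qquad d=t/\rho+n-\tfrac12,
$$

where $Z$ is the skew-symmetric part of the $m\times m$ version of $N$. Let $t=\xi+\mathrm i\upsilon$ with $\xi\ge1/2$. Then $\operatorname{Re}(d-m/2)>(m-1)/2$, so a block with $m=1$ is nonzero.

Let $m\ge2$, $e=\mathbf1/\sqrt m$ and $z=Ze$. We have $\|z\|_2^2=(m^2-1)/12\le(m-1)^2/4$. Suppose that $\alpha e+f$ is a null vector, with $e'f=0$. Multiplying by $e'$ gives $\alpha(d-m/2)=-z'f$. Thus $f\ne0$, and we take $\|f\|_2=1$. Multiplying by the conjugate transpose $f^*$ gives

$$
d+m(t^2-1)+\frac{|z'f|^2}{d-m/2}=f^*Zf.
$$

The compression of $Z$ to $e^\perp$ has the Fourier vectors as eigenvectors, with eigenvalues $-(\mathrm i/2)\cot(\pi j/m)$, $1\le j<m$. So the right side is imaginary, with modulus at most $\frac12\cot(\pi/m)$.

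The real part of the equation gives $\upsilon^2>1/4-1/(2m)$. The imaginary part of the left side is

$$
\upsilon\Big\{2\xi m+\rho^{-1}\Big(1-\frac{|z'f|^2}{|d-m/2|^2}\Big)\Big\},
$$

and the factor in braces is at least $m$. Hence $|\upsilon|\le\cot(\pi/m)/(2m)$. For $m=2$ the two bounds say that $\upsilon^2>0$ and $\upsilon=0$. For $m\ge3$ they give $1/12<\upsilon^2<1/(4\pi^2)$. Both are impossible. ∎

The proof of Theorem 2 uses two more lemmas.

**Lemma 2.** *Under (A0), there is $c_0>0$ such that $\delta(X)\ge c_0$ almost surely and, with high probability, all degrees of $G$ and all nonzero eigenvalues of $L$ lie in $[c_0n,n]$. The empirical spectral distribution of $L/n$ converges weakly in probability to the law of $\delta(X)$.*

**Proof of Lemma 2.** Partition the support into finitely many Borel cells of diameter less than $\tau$, and discard those of mass zero. This bounds $\delta(X)$ from below. With high probability each cell contains at least $c_1n$ observations, for some $c_1>0$. These form a clique, which bounds the degrees.

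Two cells either have no edge between them almost surely, or have at least $c_2n^2$ edges between them with high probability, by the law of large numbers for U-statistics. Call them joined in the second case.

Let $f\in\mathbb R^n$ have cell means $m_a$, and let $a(i)$ be the cell of $x_i$. The edges within cells give

$$
\sum_i(f_i-m_{a(i)})^2\le f'Lf/(c_1n).
$$

For joined cells $a,b$, write $m_a-m_b=(m_a-f_i)+(f_i-f_j)+(f_j-m_b)$ on each edge between them. Squaring and summing gives

$$
c_2n^2(m_a-m_b)^2\le3(1+1/c_1)f'Lf.
$$

The number of cells is fixed, so the squared distance from $f$ to $\ker L$ is at most a constant times $f'Lf/n$. This bounds the nonzero eigenvalues from below. The upper bound follows from $L\preceq nI-\mathbf{11}'$.

Finally, write $L/n=\operatorname{diag}(\delta_i)-U$, where $n\delta_i$ is the degree of $i$ and $nU$ is the adjacency matrix. The Frobenius norm satisfies $\|U\|_F\le1$, and $\max_i|\delta_i-\delta(x_i)|\to0$ in probability by Hoeffding's inequality. The Hoffman–Wielandt inequality gives the last assertion. ∎

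Define the regularized determinant by $\det_2(I-A)=e^{\operatorname{tr}A}\det(I-A)$. We use two bounds that do not depend on the dimension:

$$
|{\det}_2(I-A)-{\det}_2(I-B)|\le\|A-B\|_F\,e^{\Gamma(1+\|A\|_F+\|B\|_F)^2}, \tag{6}
$$

$$
|{\det}_2(I-A)|\,\|(I-A)^{-1}\|\le e^{(1+\|A\|_F^2)/2}. \tag{7}
$$

In (6), $\Gamma$ is an absolute constant (Simon, 2005, Theorem 9.2). The bound (7) is Carleman's inequality. It follows by applying $s\le e^{(s^2-1)/2}$ to all but the smallest singular value of $I-A$.

Put $V=N/n$, so that $\|V\|_F\le1$, and let

$$
\Psi(b,r)=e^{(b-r)/2}\int_0^1(1-b+bs)e^{rs}\,ds.
$$

**Lemma 3.** *Let $S_n$ be random real symmetric $n\times n$ matrices with $S_n\mathbf1=0$, whose laws are invariant under simultaneous permutation of rows and columns. Suppose that their spectra lie in a fixed compact set $\Omega$ with high probability, and that their empirical spectral distributions converge weakly in probability to a fixed law $\nu$. Then, for every relatively compact set $\mathcal F$ of continuous complex functions on $\Omega$,*

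$$
\sup_{f\in\mathcal F}\Big|{\det}_2(I-f(S_n)V)-\Psi\Big(f(0),\int f\,d\nu\Big)\Big|\to0
\quad\text{in probability.}
$$

**Proof of Lemma 3.** By (6) and a finite net, it suffices to treat one $f$. Condition on $S_n$, put $B=f(S_n)$, and replace $B$ by $\tilde B=\Sigma B\Sigma'$, where $\Sigma$ is an independent uniform permutation matrix. This does not change the unconditional law. The mean of $\tilde B$ is

$$
\bar B=r_nI+(b-r_n)\mathbf{11}'/n,\qquad b=f(0),\qquad r_n=\frac{\operatorname{tr}B-b}{n-1},
$$

and $r_n\to r=\int f\,d\nu$ in probability.

Let $u,v$ be deterministic vectors with entries bounded by $n^{-1/2}$, and let $\phi(\Sigma)=u'\tilde Bv$. Composing $\Sigma$ with the transposition $(ij)$ changes $\phi$ by at most

$$
2n^{-1/2}\sum_{l\in\{i,j\}}\big(|(\tilde Bv)_l|+|(\tilde B'u)_l|\big)+8\|B\|/n.
$$

The squares of these bounds sum to $O(1)$ over $i<j$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives

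$$
\operatorname{Var}\phi\le\frac1{2n}\sum_{i<j}\mathbb E|\phi((ij)\Sigma)-\phi(\Sigma)|^2=O(1/n). \tag{8}
$$

Split the indices into $m$ consecutive intervals of nearly equal length, and let $V_m$ be $V$ with the corresponding diagonal blocks set to zero. Then $\|V-V_m\|_F^2\le1/m$. Moreover, $V_m=\sum_{j=1}^mu_jv_j'$ for vectors with entries in $\{0,n^{-1/2}\}$, and

$$
{\det}_2(I-\tilde BV_m)=\exp\Big(\sum_jv_j'\tilde Bu_j\Big)\det\big(I_m-(v_j'\tilde Bu_l)_{j,l}\big).
$$

By (8), replacing $\tilde B$ by $\bar B$ changes this by $o(1)$ in probability for fixed $m$. Letting $m\to\infty$ and using (6), the same is true with $V$ in place of $V_m$.

It remains to compute the determinant for $\bar B$. We have $\det(I-r_nV)=1$, and the $j$th entry of $(I-r_nV)^{-1}\mathbf1$ is $(1+r_n/n)^{j-1}$. The rank-one determinant formula gives

$$
\det(I-\bar BV)=1-\frac{b-r_n}n\sum_{j=1}^n\Big(1-\frac jn\Big)\Big(1+\frac{r_n}n\Big)^{j-1}
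\to1-(b-r)\int_0^1(1-s)e^{rs}\,ds.
$$

Integration by parts turns this limit into $\int_0^1(1-b+bs)e^{rs}ds$. Since $\operatorname{tr}(\bar BV)\to(b-r)/2$, the lemma follows. ∎

**Proof of Theorem 2.** Work on the event in Lemma 2, with $n$ large. The positive constants $c,C$ depend only on the law of $X$ and on $\tau$. Let $\mathbb H=\{t:\operatorname{Re}t\ge1/2\}$, and put

$$
S=L/n,\qquad \eta=1/(\rho n),\qquad a=1-1/n+\eta t,\qquad q=t^2-1.
$$

Then $\eta T(t)=aI+qS-V$.

*Step 1: the limiting determinant.* For $s\in[c_0,1]$ we have $1+qs=s(t-\mathrm i\omega)(t+\mathrm i\omega)$, where $\omega=\sqrt{(1-s)/s}$. On $\mathbb H$, each of the last two factors has modulus at least $\max(1/2,|t|-\omega)$. Also $|a-1|=o(1)|t|$ uniformly. Consequently,

$$
|1+qs|\ge c|t|^2,\qquad|a+qs|\ge c|t|^2,\qquad1-1/n\le|a|\le C|t|. \tag{9}
$$

The functions $s\mapsto1/(a+qs)$ on $\{0\}\cup[c_0,1]$ are therefore uniformly bounded and uniformly Lipschitz. Their integrals against the law of $\delta(X)$ tend to $F(t)$ uniformly on $\mathbb H$.

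Let $R=(aI+qS)^{-1}$. Then $\eta T=R^{-1}(I-RV)$, and Lemma 3 gives

$$
\sup_{t\in\mathbb H}\big|{\det}_2(I-RV)-\Psi(1/a,F(t))\big|\to0\quad\text{in probability.} \tag{10}
$$

On compact sets, $\Psi(1/a,F(t))$ tends uniformly to the analytic function $e^{(1-F(t))/2}\Phi(F(t))$. This function is not identically zero, since $F(t)\to0$ as $|t|\to\infty$. Rouché's theorem now proves (B).

Assume the hypothesis of (A). The same convergence bounds $|\Psi(1/a,F(t))|$ from below on compact subsets of $\mathbb H$. For large $|t|$, a lower bound follows from $F(t)\to0$, $\Psi(b,0)=e^{b/2}(1-b/2)$ and $|1/a|\le n/(n-1)$. By (7) and (10), with high probability,

$$
\sup_{t\in\mathbb H}\|(I-RV)^{-1}\|\le C. \tag{11}
$$

In particular, $(G,\rho)$ is stable. By the proof of Theorem 1(A), it remains to bound the multipliers of the fused run by $C$. That run acts on columns separately, so let $x$ now denote one column.

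*Step 2: bounds in the maximum norm.* Write $\|f\|_{(n)}=n^{-1/2}\|f\|_2$, and recall that $S=\operatorname{diag}(\delta_i)-U$. The entries of $U$ and $V$ lie in $[0,1/n]$, so $\|Uf\|_\infty$ and $\|Vf\|_\infty$ are at most $\|f\|_{(n)}$.

If $h=RPf$, then $\|h\|_{(n)}\le C|t|^{-2}\|f\|_\infty$ by (9), and

$$
(a+q\delta_i)h_i=(Pf)_i+q(Uh)_i.
$$

Since $\|Pf\|_\infty\le2\|f\|_\infty$ and $\delta_i\in[c_0,1]$, this gives the first of the bounds

$$
\|RP\|_{\infty\to\infty}\le C|t|^{-2},\qquad\|S^+\|_{\infty\to\infty}\le C. \tag{12}
$$

The second follows in the same way from $\delta_ih_i=(Pf)_i+(Uh)_i$ for $h=S^+f$.

*Step 3: the multipliers.* For $|\zeta|<1$, let $t=1/(1-\zeta)\in\mathbb H$. Define $\hat\mu=\sum_{k\ge1}\mu^k\zeta^{k-1}$, and define $\hat y$ likewise. Since $y^k=D\sum_{j=1}^k\mu^j$, we have $\hat y=tD\hat\mu$. Summing the first line of (3) against $\zeta^k$ over $k\ge1$ gives

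$$
(I+\rho M)(\hat\mu-x)=(t-1)x+\rho\zeta\{M-(1+t)L\}\hat\mu.
$$

Hence $\hat\mu=t\psi$, where

$$
\psi=T(t)^{-1}(tI+\rho M)x=(I-RV)^{-1}R(aI-V)x.
$$

By (9) and (11), $\|\psi\|_{(n)}\le C$. Therefore $\psi=R(\eta tx+g)$, where $g=(1-1/n)x+V(\psi-x)$ satisfies $\|g\|_\infty\le C$.

Now use $D=DP$, $y^*=\eta DS^+x$ and the identity $t^2RP-S^+=RP(S-aI)S^+$. They give

$$
\sum_{k\ge1}(y^k-y^*)\zeta^{k-1}=t^2D\psi-ty^*
=D\big\{t^2RPg+\eta t\,RP(S-aI)S^+x\big\}.
$$

By (9) and (12), every entry on the right is bounded by $C$ throughout the unit disc. Cauchy's estimate gives $\sup_k\|y^k-y^*\|_\infty\le C$. Since $\|y^*\|_\infty\le C\eta$, part (A) follows. ∎

**Proof of Theorem 3.** Write $t=\xi+\mathrm i\upsilon$ with $\xi>0$, and $q=t^2-1=-A+\mathrm iB$. Then

$$
B^2-A+\tfrac34=(\xi^2-\tfrac14)(1+4\upsilon^2). \tag{13}
$$

By Appendix B, each zero of $\Phi$ in the lower half-plane has the form $r=-\alpha-\mathrm i\beta$ with $\alpha>0$ and $\beta>2\pi$. For such a zero, write $1/r-1=-\gamma+\mathrm i\sigma$, so that

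$$
\gamma=1+\alpha/|r|^2,\qquad\sigma=\beta/|r|^2,
$$

and define $\varphi_r(k)=\sigma^2k^2-\gamma k+3/4$. The constant $\kappa^*$ is the larger root of $\varphi_{r_1}$. Appendix B shows that $\varphi_r<0$ on $[1,\kappa^*)$ for every such $r$.

(A) Suppose that $\xi\ge1/2$ and that $r=F(t)$ is a zero of $\Phi$. Since $\Phi$ has no real zeros, $B\ne0$. By conjugation we may take $B>0$.

Write $\delta=\delta(X)$ and $Z=1/(1+q\delta)$, so that $r=\mathbb EZ$. We have $-\operatorname{Im}Z=B\delta|Z|^2$, so $r$ lies in the lower half-plane. By the Cauchy–Schwarz inequality,

$$
|r|^2\le\mathbb E[\delta|Z|^2]\,\mathbb E[1/\delta]=\beta\kappa/B.
$$

Thus $k=B/\sigma$ satisfies $k\le\kappa<\kappa^*$.

Next, $\bar q(1/Z-1)$ is real, so $\operatorname{Im}(\bar q\bar Z)+B|Z|^2=0$. Taking expectations and using $|r|^2\le\mathbb E|Z|^2$ gives $\operatorname{Im}\{\bar q(1/r-1)\}\le0$. This says that $\gamma k\le A$. With (13), we obtain

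$$
\gamma k\le A\le\tfrac34+\sigma^2k^2,
$$

so $\varphi_r(k)\ge0$.

Finally, $\operatorname{Re}r<0$ and $\delta\le1$ force $A>1$. Hence $B>1/2$ by (13), and $k>1$ because $\sigma<1/(2\pi)$. This contradicts $\varphi_r<0$ on $[1,\kappa^*)$.

(B) Here $F(t)=1/(1+q/\kappa)$, which equals $r_1$ at $q=\kappa(-\gamma_1+\mathrm i\sigma_1)$. Let $t$ be the square root of $1+q$ with positive real part. The left side of (13) is then $\varphi_{r_1}(\kappa)>0$, so $\xi>1/2$.

(C) As in (A), we may take $B>0$. The density of $\delta$ at $s$ is at most $2/s$, so

$$
|\operatorname{Im}F(t)|=\mathbb E\frac{B\delta}{|1+q\delta|^2}
\le2\int_{-\infty}^\infty\frac{B\,ds}{|1+qs|^2}=2\pi.
$$

Every zero of $\Phi$ has imaginary part of modulus greater than $2\pi$. ∎

**Proof of Proposition 2.** The graph $G$ is a perfect matching, so half the eigenvalues of $L$ are $0$ and half are $2$.

*Step 1: instability.* First order the data uniformly at random. The equation

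$$
r(\xi):=\frac12+\frac1{2(1+2\xi)}=r_1
$$

has a nonreal solution. Let $\xi$ range over a small closed disc about it that avoids the real axis, and let $t=\sqrt{n\xi}$ have positive real part. In the notation of the proof of Theorem 2, $a\to1$ and $q/n\to\xi$ uniformly. Lemma 3, with $S_n=L$ and $f(s)=1/(a+qs/n)$, shows that $\det_2(I-RV)\to\Psi(1,r(\xi))$ uniformly in probability.

Now swap the partner of the first observation into the last position. The result is uniform among the orderings in the statement. For the determinant, this swap is equivalent to conjugating $V$ by a transposition, which changes $V$ by at most $2n^{-1/2}$ in Frobenius norm. By (6), the limit is unchanged. Rouché's theorem gives, with high probability, a root of $\det T$ with real part of order $\sqrt n$.

Fix an ordering for which such a root exists, with $n\ge14$.

*Step 2: irreducibility.* We adapt a classical argument based on the location of roots; compare Osada's criterion in Prasolov (2004). Let $m=2n+3$, which is prime, and consider the integer polynomial

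$$
g(s)=\det\{5T(1+s)\}=\det\{mI-2N+s(5I+4L)+2s^2L\}.
$$

Its constant term is $m^n$. The adjugate of $N$ has the single nonzero entry $\pm1$, in position $(n,1)$, and $L_{1n}=-1$. So the coefficient of $s$ in $g$ is congruent to $\pm2^{n+1}$ modulo $m$, and is not divisible by $m$.

The symmetric part of $mI-2N$ is at least $(n+4)I$. For $|s|\le1$, the remaining terms have norm at most $17$. Hence all roots of $g$ have modulus greater than one.

Suppose that $g$ were a product of two nonconstant integer polynomials. Each constant term would then have modulus greater than one, and so would be divisible by $m$. The coefficient of $s$ in $g$ would be divisible by $m$, a contradiction. Thus $g$ is irreducible over $\mathbb Q$. By Lemma 1(i), so is the characteristic polynomial of $\mathcal A$.

*Step 3: the run does not settle.* The rational vectors with bounded orbits under $\mathcal A$ form an invariant subspace over $\mathbb Q$. It is proper by Step 1, and hence zero by Step 2.

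The update (2) introduces only the denominator $2n+3$, and Proj clips at $\pm5$. All iterates are therefore rational with odd denominators. If the run settled, Lemma 1(iii) would force $(d^k,w^k)=0$, and so $\mu^k=\bar x$, for large $k$. This is impossible because the entries of $\bar x$ are $4c+1/2$.

*Step 4: convergence would imply settling.* Suppose that $\mu^k$ converges. For a matching, $D'$ is injective, so the first line of (3) shows that $\theta^k-y^k$ converges. Since

$$
2y^{k+1}=y^k+D\mu^{k+1}-(\theta^{k+1}-y^{k+1}),
$$

$y^k$ converges too. The limit is a fixed point of (3), hence a KKT point. The only KKT point is $(\bar x,0,y^*)$, and $|y_e^*|=5/4<5$. So the run settles, contrary to Step 3. ∎

## Appendix B.

We locate the zeros of $\Phi$. There are none on the real axis, and the others occur in conjugate pairs. For $\beta>0$, the number $r=-\alpha-\mathrm i\beta$ is a zero exactly when

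$$
1+\alpha=e^\alpha\cos\beta,\qquad\beta=e^\alpha\sin\beta.
$$

Equivalently, $\sin\beta>0$, $\alpha=\log(\beta/\sin\beta)>0$, and

$$
h(\beta):=\beta\cot\beta-1-\log(\beta/\sin\beta)=0.
$$

On each interval where $\sin\beta>0$,

$$
\frac{dh}{d\beta}=-\frac{(\beta-\sin\beta\cos\beta)^2+\sin^4\beta}{\beta\sin^2\beta}<0.
$$

Since $h(0+)=0$, there is no zero in $(0,\pi)$. There is at most one in $(2\pi,3\pi)$, and all others exceed $4\pi$. To four decimal places:

| $\beta$ | $\beta\cot\beta-1$ | $\log(\beta/\sin\beta)$ |
|---|---|---|
| 7.460 | 2.1012 | 2.0893 |
| 7.463 | 2.0763 | 2.0884 |

The last column is monotone on this interval. Hence $r_1$ has $7.460<\beta<7.463$ and $2.088<\alpha<2.090$. It follows that $60.011<|r_1|^2<60.065$ and

$$
1.0347<\gamma_1<1.0349,\qquad0.01542<\sigma_1^2<0.01547.
$$

These bounds give $\varphi_{r_1}(1)<0$, $\varphi_{r_1}(66)<-0.15$ and $\varphi_{r_1}(67)>0.63$. By convexity, $66<\kappa^*<67$ and $\varphi_{r_1}<0$ on $[1,\kappa^*)$.

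Every other zero in the lower half-plane has $\gamma>1$ and $\sigma<1/(4\pi)$. For these, $\varphi_r(k)<k^2/157-k+3/4<0$ on $[1,67]$.

## References

Stephen Boyd, Neal Parikh, Eric Chu, Borja Peleato, and Jonathan Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

Caihua Chen, Bingsheng He, Yinyu Ye, and Xiaoming Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.

Eric C. Chi and Kenneth Lange. Splitting methods for convex clustering. *Journal of Computational and Graphical Statistics*, 24(4):994–1013, 2015.

Robert M. Corless, Gaston H. Gonnet, David E. G. Hare, David J. Jeffrey, and Donald E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5:329–359, 1996.

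Persi Diaconis and Mehrdad Shahshahani. Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57:159–179, 1981.

Deren Han and Xiaoming Yuan. A note on the alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 155:227–238, 2012.

Toby Dylan Hocking, Armand Joulin, Francis Bach, and Jean-Philippe Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In *International Conference on Machine Learning*, 2011.

Serge Lang. *Algebra*. Springer, revised third edition, 2002.

Tianyi Lin, Shiqian Ma, and Shuzhong Zhang. On the global linear convergence of the ADMM with multiblock variables. *SIAM Journal on Optimization*, 25(3):1478–1497, 2015.

Fredrik Lindsten, Henrik Ohlsson, and Lennart Ljung. Clustering using sum-of-norms regularization: with application to particle filter output computation. In *Statistical Signal Processing Workshop*, 2011.

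Wei Pan, Xiaotong Shen, and Binghui Liu. Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty. *Journal of Machine Learning Research*, 14:1865–1889, 2013.

Victor V. Prasolov. *Polynomials*. Springer, 2004.

Barry Simon. *Trace Ideals and Their Applications*. American Mathematical Society, second edition, 2005.

Ruoyu Sun and Yinyu Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

Ruoyu Sun, Zhi-Quan Luo, and Yinyu Ye. On the efficiency of random permutation for ADMM and coordinate descent. *Mathematics of Operations Research*, 45(1):233–271, 2020.

Min Tao and Xiaoming Yuan. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. *Advances in Computational Mathematics*, 44:773–813, 2018.

Chong Wu, Sunghoon Kwon, Xiaotong Shen, and Wei Pan. A new algorithm and theory for penalized regression-based clustering. *Journal of Machine Learning Research*, 17(188):1–25, 2016.

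Kenan Xu and Xiangfeng Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. *arXiv preprint arXiv:2608.14396*, 2026.
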